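\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\allowdisplaybreaks

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\renewenvironment{proof}{\par\noindent{\bf Proof:} }{\hfill$\blacksquare$\par\medskip}

\title{A Cube-Root Law for the Adaptive Gains of a Distributed Input Observer on Undirected Graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The distributed input observer of Yan and Fang lets $N$ followers estimate a leader's input without knowing the bound $w$ on its rate of change. It relies on adaptive switching gains, which are known to stay bounded. This paper asks how large they become. We consider a fixed undirected graph with a globally reachable leader, and followers that share one adaptation rate and one initial gain. With exact initial estimates, the constant gain $w$ would suffice. If the gains instead start from zero, the existing Lyapunov argument bounds them by $(1+\sqrt N)w$. We prove that the $k$th largest gain is then at most $2w(N/k)^{1/3}$, for all edge weights, adaptation rates and admissible inputs. We also construct a weighted path on which a smoothed ramp input drives it to at least $\frac1{16}w(N/k)^{1/3}$, for all $k$ at once. The worst-case overestimation factor is therefore of order exactly $N^{1/3}$. The upper bound extends to arbitrary initial estimates with an additive term. For unit weights and a fixed adaptation rate we prove a lower bound of order $N^{1/4}$, and leave the exact exponent in that subclass open.
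\end{abstract}

\section{Introduction}

In a leader-follower multi-agent system (MAS), a group of followers must reproduce the motion of a leader that most of them cannot observe. The task is much easier for a follower that knows the input driving the leader. \citet{YanFang} built a tracking framework on this idea. Its central component is a distributed observer of the leader's input, which serves both first- and second-order agents. The observer assumes only that the input's rate of change is bounded by some unknown number $w$.

Rejecting such an unknown signal is commonly done with a signum term. The gain of that term matters in practice, because it sets the amplitude of chattering. The literature chooses it in two main ways.

\begin{itemize}
\item {\em Gains computed from a known bound.} The variable-structure controllers of \citet{CaoRen} use a bound on the leader's motion that is available at design time. The recent exact leader observers of \citet{Aldana} also use a known bound. The gains are then known in advance, but they are as conservative as the bound.

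\item {\em Adaptive gains.} In \citet{LiLiuRenXie} and \citet{YanFang}, each follower raises its own gain whenever it disagrees with its neighbors. The integral law of \citet{YanFang} remains in use, for instance in the observers of \citet{CaoYin}. Continuous adaptive protocols for directed graphs are developed by \citet{Nematollahi}. The guarantee given for the gains in this line of work is that they remain bounded.
\end{itemize}

Yan and Fang suggest that adaptation may avoid the conservatism of a bound chosen too large. Whether it does depends on where the gains end up, since they never decrease. Gain overestimation is well studied for a single plant \citep{Plestan}, where it has been traced in particular to the initial tracking error \citep{Cong}. For networks, laws of performance versus size are available for linear protocols with fixed gains \citep{Bamieh,Tegling}. For the adaptive observer, the best estimate we know is the one implied by its Lyapunov function. With $N$ identically tuned followers, exact initial estimates and zero initial gains, that estimate is $(1+\sqrt N)w$. It leaves open whether the gains really grow with $N$, and if so, how fast.

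This paper settles both questions for identically tuned followers on fixed, weighted, undirected graphs. Under the initialization just described, the contribution has two parts. First, the $k$th largest gain never exceeds $2w(N/k)^{1/3}$ (Theorem~\ref{thm:upper}). The proof applies an energy estimate to a nested family of subnetworks, treating the remaining followers as additional leaders. Second, a single weighted path attains this bound within a factor $32$ for every $k$, and within a factor approaching $2$ for large $k$ (Theorem~\ref{thm:path}). Thus the square root can be improved to a cube root and no further. We also show that growth of order at least $N^{1/4}$ occurs when all weights equal one and the adaptation rate is fixed (Theorem~\ref{thm:unit}).

Section~\ref{sec:notation} fixes the notation. Section~\ref{sec:upper} states the problem and proves the upper bound. Section~\ref{sec:lower} constructs the networks that give the lower bounds. Section~\ref{sec:examples} works out two examples in closed form, and Section~\ref{sec:conclusion} concludes.

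\section{Notation}\label{sec:notation}

We write $\|\cdot\|$ for the Euclidean norm and $\mathbf 1$ for a vector of ones. Inequalities between vectors or matrices are entrywise. The set $\mathrm{Sgn}(x)$ is $\{x/|x|\}$ for $x\ne0$ and $[-1,1]$ for $x=0$.

The followers form the set $\mathcal V=\{1,\dots,N\}$, and the leader has index $0$. The follower graph is fixed and undirected, with weights $a_{ij}=a_{ji}\ge0$, $a_{ii}=0$, and Laplacian $L$. The link from the leader to follower $i$ has weight $b_i\ge0$, and $B=\mathrm{diag}(b_1,\dots,b_N)$. Given a gain $l>0$, we put $H=lB+L$ and $a_{i0}=lb_i$. The leader is always assumed to be globally reachable, meaning that every component of the follower graph contains some $i$ with $b_i>0$.

For a nonempty set $S\subseteq\mathcal V$, a subscript $S$ selects a subvector or principal submatrix. The set $S'=\{0\}\cup(\mathcal V\setminus S)$ collects all other agents, including the leader. We use two standard facts.

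\begin{lemma}[\citealp{HuHong,Berman}]\label{lem:H}
The matrix $H$ is symmetric positive definite, and $H_S^{-1}\ge0$ for every nonempty $S\subseteq \mathcal V$.
\end{lemma}

\begin{lemma}[cf.\ \citealp{Meng}]\label{lem:P}
Let $C_S=[a_{ij}]_{i\in S,\,j\in S'}$. Then $P=H_S^{-1}C_S$ is nonnegative, and its rows sum to one.
\end{lemma}

The second lemma follows from the first and the identity $C_S\mathbf 1=H_S\mathbf 1$.

\section{Upper Bound on the Adaptive Gains}\label{sec:upper}

This section recalls the observer and the estimate given by its Lyapunov function. It then proves the cube-root bound.

\subsection{Problem Formulation}

Let $u_0$ be the leader's scalar input and $\hat u_i$ its estimate at follower $i$. Define the local disagreement
\[
\sigma_i=\sum_{j\in\mathcal V}a_{ij}(\hat u_j-\hat u_i)+lb_i(u_0-\hat u_i).
\]
With the estimation error $e=\hat u-u_0\mathbf 1$, we have $\sigma=-He$. The observer is
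\begin{equation}\label{eq:obs}
\dot{\hat u}_i=\sigma_i+d_i\xi_i,\qquad \xi_i\in\mathrm{Sgn}(\sigma_i),\qquad \dot d_i=\tau_i|\sigma_i| .
\end{equation}
The first-order input observer of \citet{YanFang} takes this form once its internal state is eliminated. Their second-order input observer is the case $l=1$. Neither is affected by the followers' motion, so the results below apply to both closed loops.

A solution is a locally absolutely continuous pair $(\hat u,d)$ that satisfies \eqref{eq:obs} almost everywhere. This includes all solutions in the sense of \citet{Filippov}, which exist on $[0,\infty)$ because the right-hand side grows at most linearly. Every statement below holds for every solution.

\begin{assumption}\label{as:input}
The input $u_0$ is continuously differentiable, and $|\dot u_0(t)|\le w$ for all $t\geq0$.
\end{assumption}

\begin{assumption}\label{as:tuning}
The followers are tuned identically: $\tau_i=\tau>0$ and $d_i(0)=d_*\ge0$ for all $i$.
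\end{assumption}

The first assumption is that of Yan and Fang. The second specializes their design, which allows different $\tau_i$, although their simulations use a common value. Define
\[
g_i(t)=d_i(t)-d_*,\qquad \Delta=\max\{w-d_*,0\},\qquad E=e(0)^\top He(0).
\]
Here $g_i$ is the increase of gain $i$, and $\Delta$ is the amount by which the initial gain falls short of $w$. Each $g_i$ is nondecreasing. We denote the limits $g_i(\infty)$, sorted in decreasing order, by $g_{(1)}\ge\dots\ge g_{(N)}$.

Yan and Fang show that $\frac12e^\top He+\frac1{2\tau}\sum_i(d_i-\beta)^2$ is nonincreasing for every constant $\beta\ge w$. The choice $\beta=d_*+\Delta$ gives
\begin{equation}\label{eq:old}
\sum_{i\in\mathcal V}g_i(t)^2\le2\Delta\sum_{i\in\mathcal V}g_i(t)+\tau E .
\end{equation}
For $E=0$, the largest value of $g_{(1)}$ compatible with \eqref{eq:old} is $(1+\sqrt N)\Delta$. Our aim is to find the true worst case.

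\subsection{Gain Analysis}

Seen from a subnetwork $S$, the agents in $S'$ act as leaders, and those with small gains should act as slow leaders. This suggests a version of \eqref{eq:old} for every $S$. The obstacle is the linear term in \eqref{eq:obs}, which lets an estimate move faster than its gain. We account for it by fixing a horizon $T<\infty$ and measuring each follower by
\begin{equation}\label{eq:lambda}
\lambda_i=\bigl(g_i(T)^2+\ell_i^2\bigr)^{1/2},\qquad \ell_i=\Bigl(\tau\int_0^T\sigma_i^2\,dt\Bigr)^{1/2}.
\end{equation}

\begin{lemma}\label{lem:subset}
Let Assumptions~\ref{as:input} and~\ref{as:tuning} hold, and let $S\subseteq\mathcal V$ be nonempty. If $U\ge\Delta$ and $U\ge\lambda_j$ for all $j\in\mathcal V\setminus S$, then
\[
\sum_{i\in S}\lambda_i^2\le2U\sum_{i\in S}\lambda_i+\tau E .
\]
\end{lemma}

\begin{proof}
Put $\hat u_0=u_0$. Since $\sigma_S=C_S\hat u_{S'}-H_S\hat u_S$, we have $H_S^{-1}\sigma_S=P\hat u_{S'}-\hat u_S$, with $P$ as in Lemma~\ref{lem:P}. Hence $W=\frac12\sigma_S^\top H_S^{-1}\sigma_S\ge0$ satisfies, almost everywhere,
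\[
\dot W=\sum_{i\in S}\sigma_i\Bigl(\sum_{j\in S'}P_{ij}\dot{\hat u}_j-\dot{\hat u}_i\Bigr).
\]
Let $\psi_0=\Delta$, and let $\psi_j=g_j+|\sigma_j|$ for $j\in\mathcal V$. Then $|\dot{\hat u}_j|\le d_*+\psi_j$ for every agent, and $\sigma_i\dot{\hat u}_i=|\sigma_i|(d_*+\psi_i)$ for every follower. The rows of $P$ sum to one, so the terms in $d_*$ cancel and
\begin{equation}\label{eq:W}
\dot W\le\sum_{i\in S}|\sigma_i|\Bigl(\sum_{j\in S'}P_{ij}\psi_j-\psi_i\Bigr).
\end{equation}

We integrate each term using $\tau|\sigma_i|=\dot g_i$. First,
\[
\tau\int_0^T|\sigma_i|\psi_i\,dt=\tfrac12g_i(T)^2+\ell_i^2\ge\tfrac12\lambda_i^2 .
\]
For a follower $j\notin S$, the monotonicity of $g_j$ and two applications of the Cauchy--Schwarz inequality give
\[
\tau\int_0^T|\sigma_i|\psi_j\,dt\le g_i(T)g_j(T)+\ell_i\ell_j\le\lambda_i\lambda_j\le U\lambda_i .
\]
For $j=0$, the same integral equals $\Delta g_i(T)\le U\lambda_i$. Therefore \eqref{eq:W} yields
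\[
-\tau W(0)\le U\sum_{i\in S}\lambda_i-\frac12\sum_{i\in S}\lambda_i^2 .
\]
Finally, $2W(0)$ is the maximum of $2z^\top\sigma(0)-z^\top Hz$ over vectors $z$ supported in $S$. The unrestricted maximum is $\sigma(0)^\top H^{-1}\sigma(0)=E$, so $2W(0)\le E$.
\end{proof}

We will take for $S$ the $j$ followers with the largest $\lambda_i$, for each $j$ in turn. The next lemma combines the resulting inequalities.

\begin{lemma}\label{lem:seq}
Let $\lambda_1\ge\dots\ge\lambda_n>0$, $\Delta\ge0$ and $\kappa\ge0$. Put $A_j=\sum_{i\le j}\lambda_i$ and $q_j=\sum_{i\le j}\lambda_i^2-\kappa$. Suppose that
\[
q_j\le2\lambda_{j+1}A_j\quad(1\le j<n),\qquad q_n\le2\Delta A_n .
\]
Then $\lambda_k\le2\Delta(n/k)^{1/3}+\sqrt{\kappa/k}$ for $1\le k\le n$.
\end{lemma}

\begin{proof}
Let $x=\lambda_k-\sqrt{\kappa/k}$, which we may assume to be positive. Then
\begin{equation}\label{eq:start}
q_k\ge k\lambda_k^2-\kappa\ge kx^2,\qquad
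y:=\frac{q_k}{A_k}\ge\lambda_k-\frac{\kappa}{k\lambda_k}\ge x .
\end{equation}
In particular, $q_j>0$ for $j\ge k$. For $k\le j<n$, the hypothesis gives
\[
\frac{q_{j+1}^2}{q_j^2}\ge1+\frac{2\lambda_{j+1}^2}{q_j}\ge1+\frac{\lambda_{j+1}}{A_j}=\frac{A_{j+1}}{A_j},
\]
so $q_j^2/A_j$ is nondecreasing in this range. By the Cauchy--Schwarz inequality,
\[
\frac{A_{j+1}^2}{q_{j+1}}=\frac{(A_j+\lambda_{j+1})^2}{q_j+\lambda_{j+1}^2}\le\frac{A_j^2}{q_j}+1 .
\]
These two facts and \eqref{eq:start} imply
\[
8\Delta^3\ge\Bigl(\frac{q_n}{A_n}\Bigr)^3=\frac{q_n^2/A_n}{A_n^2/q_n}
\ge\frac{q_k^2/A_k}{A_k^2/q_k+n-k}
=\Bigl(\frac1{y^3}+\frac{n-k}{q_ky}\Bigr)^{-1}\ge\frac{kx^3}{n}.
\]
Thus $x\le2\Delta(n/k)^{1/3}$.
\end{proof}

We can now state the first main result.

\begin{theorem}\label{thm:upper}
Let Assumptions~\ref{as:input} and~\ref{as:tuning} hold. On every fixed undirected graph with a globally reachable leader, and for all initial estimates,
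\begin{equation}\label{eq:upper}
g_{(k)}\le2\Delta\Bigl(\frac Nk\Bigr)^{1/3}+\Bigl(\frac{\tau E}{k}\Bigr)^{1/2},\qquad k=1,\dots,N .
\end{equation}
In particular, if $e(0)=0$ and $d_*=0$, no gain ever exceeds $2wN^{1/3}$.
\end{theorem}

\begin{proof}
Fix $T$ and number the followers so that the quantities \eqref{eq:lambda} are nonincreasing. Let $n$ be the number of them that exceed $\Delta$. For $j\le n$, apply Lemma~\ref{lem:subset} to $S=\{1,\dots,j\}$, with $U=\lambda_{j+1}$ if $j<n$ and $U=\Delta$ if $j=n$. This gives the hypotheses of Lemma~\ref{lem:seq} with $\kappa=\tau E$. Hence $\lambda_k$ is at most the right-hand side of \eqref{eq:upper} for $k\le n$. The same is true for $k>n$, where $\lambda_k\le\Delta$. Since $g_i(T)\le\lambda_i$ for all $i$, the $k$th largest of the $g_i(T)$ obeys the bound. Now let $T\to\infty$.
\end{proof}

\begin{remark}
For $E=0$, the bound does not involve the weights, $l$ or $\tau$. If also $d_*=w$, it shows that the gains never move, so that $e\equiv0$. The gain $w$ is therefore sufficient on every graph, and anything above it is overestimation. The step from a family of quadratic inequalities to a better exponent is in the spirit of the self-improvement of reverse H\"older inequalities \citep{Gehring}. The exponent here depends on the exact factor $2$ in Lemma~\ref{lem:subset}, which is why the linear term had to be absorbed without loss. \hfill$\bullet$
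\end{remark}

\section{Lower Bounds on the Adaptive Gains}\label{sec:lower}

This section shows that the cube root is attained. Throughout, Assumption~\ref{as:tuning} holds with $d_*<w$, and $e(0)=0$.

\subsection{Proposed Construction}

The construction is guided by a mechanical picture. If all $\sigma_i$ are positive and the linear term in \eqref{eq:obs} is small, then $\dot{\hat u}\approx d$ and $\dot d=\tau H(u_0\mathbf 1-\hat u)$. This is a wave equation on the graph, with the gains as velocities. Tapering amplifies the velocity of a wave, as it does in a whip \citep{Goriely}. Here the velocities must also never decrease. A converging spherical wave in three dimensions can meet this requirement. When launched at radius $R$, it leaves a velocity proportional to $R/r$ at radius $r$, while the mass inside that radius is proportional to $r^3$. We now build a graph that carries a discrete version of this wave.

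Choose integers $n_1,\dots,n_K\ge1$, radii $0<r_0<r_1<\dots<r_{K+1}=R$, and constants $\alpha,\gamma,\omega>0$ and $\chi\ge1$. Put
\begin{equation}\label{eq:c}
c_j=\frac{\gamma\,r_jr_{j+1}}{r_{j+1}-r_j},\qquad 0\le j\le K .
\end{equation}
Arrange the followers in layers $\mathcal V_1,\dots,\mathcal V_K$ of sizes $n_1,\dots,n_K$. For $1\le j<K$, join every follower in $\mathcal V_j$ to every follower in $\mathcal V_{j+1}$ with weight $c_j/(n_jn_{j+1})$. Link the leader to each $i\in\mathcal V_K$ so that $lb_i=c_K/(\chi n_K)$. There are no other links.

The wave profile is defined by
\[
\varphi(x)=\max\{0,\,2-4|x-\tfrac12|\},\qquad
\Phi(x)=\int_{-\infty}^x\varphi,\qquad F(x)=\int_{-\infty}^x\Phi .
\]
The function $\varphi$ is supported in $[0,1]$, is bounded by $2$, has Lipschitz constant $4$, and satisfies $\int\varphi=1$ and $\int\varphi^2=4/3$. Let $s=R-\omega t$ be the position of the wave front, and set
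\begin{equation}\label{eq:wave}
X_j(t)=\frac{\alpha}{\omega r_j}F(r_j-s)\quad(0\le j\le K+1),\qquad
u_0=d_*t+X_K+\chi(X_{K+1}-X_K).
\end{equation}
Then $u_0(0)=0$, and we start the observer from $\hat u(0)=0$.

\subsection{Gain Analysis}

The true solution may slide or change the sign of some $\sigma_i$. The following comparison lemma avoids tracking those events. Its proof is the usual monotonicity calculation for saddle-point dynamics \citep{Rockafellar}, applied to the function $\sum_id_i|\sigma_i|$.

\begin{lemma}\label{lem:compare}
Let $\bar u:[0,T]\to\mathbb R^N$ be twice continuously differentiable, and put
\[
\bar d=\dot{\bar u},\qquad\bar\sigma=H(u_0\mathbf 1-\bar u),\qquad\rho=\tau\bar\sigma-\dot{\bar d}.
\]
Suppose that $\bar u(0)=\hat u(0)$ and $\bar d(0)=d(0)$, and that $\bar d\ge0$ and $\bar\sigma\ge0$ on $[0,T]$. Then
\[
\|d(T)-\bar d(T)\|\le\int_0^T\|\rho\|\,dt+\Bigl(\frac\tau2\int_0^T\|\bar\sigma\|^2dt\Bigr)^{1/2}.
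\]
\end{lemma}

\begin{proof}
Let $Z=\tau(\hat u-\bar u)^\top H(\hat u-\bar u)+\|d-\bar d\|^2$, so that $Z(0)=0$. Using $H(\hat u-\bar u)=\bar\sigma-\sigma$ and $\sigma_i\xi_i=|\sigma_i|$, we find
\begin{align*}
\tfrac12\dot Z
&=\tau\sum_i\Bigl[(\bar\sigma_i-\sigma_i)(\sigma_i+d_i\xi_i-\bar d_i)+(d_i-\bar d_i)(|\sigma_i|-\bar\sigma_i)\Bigr]+(d-\bar d)^\top\rho\\
&=\tau\sum_i\Bigl[(\bar\sigma_i-\sigma_i)\sigma_i+d_i\bar\sigma_i(\xi_i-1)+\bar d_i(\sigma_i-|\sigma_i|)\Bigr]+(d-\bar d)^\top\rho .
\end{align*}
In the last bracket, the first term is at most $\bar\sigma_i^2/4$ and the other two are nonpositive. Hence $\dot Z\le\frac\tau2\|\bar\sigma\|^2+2\|\rho\|\sqrt Z$. For $\varepsilon>0$, define
\[
Y(t)=\varepsilon+\frac\tau2\int_0^T\|\bar\sigma\|^2+2\int_0^t\|\rho\|\sqrt Z .
\]
Then $Z\le Y$ on $[0,T]$, and so $\frac{d}{dt}\sqrt Y\le\|\rho\|$. Integrate this inequality and let $\varepsilon\to0$.
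\end{proof}

To apply the lemma to \eqref{eq:wave}, define for $1\le j\le K$
\[
\mu_j=\frac{\tau\gamma\,r_j^2(r_{j+1}-r_{j-1})}{2\omega^2n_j},\qquad
h_j=\max\{r_{j+1}-r_j,\ r_j-r_{j-1}\},\qquad
\epsilon_j=2|\mu_j-1|+4h_j .
\]
Let $J(s)$ be the set of $j\in\{1,\dots,K\}$ with $r_{j+1}>s$ and $r_{j-1}<s+1$. Put
\begin{equation}\label{eq:eta}
\eta_1=\int_{r_1}^R\Bigl(\sum_{j\in J(s)}\frac{n_j\epsilon_j^2}{r_j^2}\Bigr)^{1/2}ds,\qquad
\eta_2=\Bigl(\frac{2\omega}{3\tau}\sum_{j=1}^K\frac{n_j\mu_j^2}{r_j^2}\Bigr)^{1/2}.
\end{equation}
These measure the discretization error and the effect of the linear term, respectively.

\begin{lemma}\label{lem:wave}
For the layered graph and the input \eqref{eq:wave}, at time $T=(R-r_1)/\omega$,
\[
\sum_{j\le K:\ r_j\ge r_1+1}\ \sum_{i\in\mathcal V_j}\Bigl(g_i(T)-\frac\alpha{r_j}\Bigr)^2\le\alpha^2(\eta_1+\eta_2)^2 .
\]
\end{lemma}

\begin{proof}
For $i\in\mathcal V_j$, take $\bar u_i=d_*t+X_j$. Then $\bar d_i=d_*+\alpha\Phi(r_j-s)/r_j\ge0$, and the initial values agree with those of the observer. On $[0,T]$ we have $s\ge r_1$, so $X_0=X_1=0$. Consequently, for every layer including the first and the last,
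\[
n_j\bar\sigma_i=c_j(X_{j+1}-X_j)-c_{j-1}(X_j-X_{j-1}).
\]
Write $F_j=F(r_j-s)$. Substituting \eqref{eq:c} and \eqref{eq:wave} gives
\[
n_j\bar\sigma_i=\frac{\alpha\gamma r_j}{\omega}\Bigl(\frac{F_{j+1}-F_j}{r_{j+1}-r_j}-\frac{F_j-F_{j-1}}{r_j-r_{j-1}}\Bigr).
\]
By integration by parts, the bracket is the integral of $\varphi(r-s)$ against the piecewise linear hat function that equals $1$ at $r_j$ and vanishes outside $(r_{j-1},r_{j+1})$. This hat has area $(r_{j+1}-r_{j-1})/2$. Let $\varphi_j(s)$ be the corresponding weighted mean of $\varphi(r-s)$. Then
\[
\tau\bar\sigma_i=\frac{\alpha\omega}{r_j}\,\mu_j\varphi_j(s)\ge0,\qquad
\rho_i=\frac{\alpha\omega}{r_j}\bigl(\mu_j\varphi_j(s)-\varphi(r_j-s)\bigr).
\]
Thus Lemma~\ref{lem:compare} applies.

Since $0\le\varphi_j\le2$ and $|\varphi_j(s)-\varphi(r_j-s)|\le4h_j$, we have $|\rho_i|\le\alpha\omega\epsilon_j/r_j$. Also, $\rho_i=0$ unless $j\in J(s)$. Changing variables from $t$ to $s$ gives $\int_0^T\|\rho\|\,dt\le\alpha\eta_1$. By Jensen's inequality, $\int\varphi_j(s)^2ds\le4/3$, which gives $\frac\tau2\int_0^T\|\bar\sigma\|^2dt\le\alpha^2\eta_2^2$. Finally, $\bar d_i(T)=d_*+\alpha/r_j$ whenever $r_j\ge r_1+1$.
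\end{proof}

The second main result uses one follower per layer.

\begin{theorem}\label{thm:path}
Let $N\ge1$, $\tau>0$, $l>0$ and $0\le d_*<w$. There are a weighted path of $N$ followers, with the leader linked to one end, and an input whose rate $\dot u_0$ rises continuously and monotonically from $d_*$ to $w$, with the following property. Under Assumption~\ref{as:tuning} and with $e(0)=0$,
\[
g_{(k)}\ge\frac{\Delta}{16}\Bigl(\frac Nk\Bigr)^{1/3},\qquad k=1,\dots,N .
\]
For each $\varepsilon\in(0,1)$, the constant $1/16$ can be replaced by $1-\varepsilon$ for all $k\ge k_\varepsilon$, where $k_\varepsilon$ depends only on $\varepsilon$.
\end{theorem}

\begin{proof}
Take $K=N$, $n_j=1$, $\chi=1$ and
\[
r_j=\tfrac12(j+7)^{1/3},\qquad\omega=\frac{\tau}{81N^{1/3}},\qquad\gamma=\frac{24\omega^2}{\tau},\qquad\alpha=R\Delta .
\]
Then $r_1=1$ and $\dot u_0=d_*+\Delta\Phi(\omega t)$, so the input is as stated.

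We first bound $\eta_1$ and $\eta_2$. With $\nu=j+7\ge8$,
\[
\mu_j=\frac{3\nu}2\Bigl[\Bigl(1+\frac1\nu\Bigr)^{1/3}-\Bigl(1-\frac1\nu\Bigr)^{1/3}\Bigr]
=1+3\sum_{i\ge1}\binom{1/3}{2i+1}\nu^{-2i}.
\]
The coefficients are positive, and the whole expression equals $\frac32\,2^{1/3}<2$ at $\nu=1$. Hence $0\le\mu_j-1\le\nu^{-2}$. By concavity, $h_j\le\frac16(\nu-1)^{-2/3}$. It follows that
\[
\epsilon_j\le\Bigl(\frac18+\frac23\cdot\frac87\Bigr)\nu^{-2/3}\le\nu^{-2/3},\qquad\frac{\epsilon_j}{r_j}\le\frac2\nu .
\]
If $j\in J(s)$, then $\nu>8s^3-1$. For $s\ge1$, the sum of $\nu^{-2}$ over such integers is at most $1/(8s^3-2)\le1/(6s^3)$. Therefore
\[
\eta_1\le\sqrt{\tfrac23}\int_1^\infty s^{-3/2}ds<\frac53,\qquad
\eta_2^2\le\frac{2\omega}{3\tau}\Bigl(\frac{65}{64}\Bigr)^2\cdot12N^{1/3}<\frac19 .
\]
So $\eta_1+\eta_2<2$. Put $M=2\alpha=\Delta(N+8)^{1/3}$. Since $r_j\ge2$ exactly when $j\ge57$, Lemma~\ref{lem:wave} becomes
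\begin{equation}\label{eq:profile}
\sum_{j=57}^N\Bigl(\frac{g_j(T)}{M}-(j+7)^{-1/3}\Bigr)^2\le1 .
\end{equation}

Next we show that $g_{(k)}\ge\Delta$ for all $k$. The gains are bounded, so $\sigma$ is integrable on $[0,\infty)$, and so is $e=-H^{-1}\sigma$. If $d_i(\infty)<w$ for some $i$, then
\[
e_i(t)\le\int_0^\infty|\sigma_i|+d_i(\infty)\,t-u_0(t)\to-\infty,
\]
which is a contradiction. This proves the first claim when $512k>N$.

Suppose now that $512k\le N$. There are $512k-63$ indices with $64\le j+7\le512k$, and each has $(j+7)^{-1/3}\ge k^{-1/3}/8$. By \eqref{eq:profile}, at most $256k^{2/3}$ of them deviate from that profile by more than $k^{-1/3}/16$. At least $256k-63\ge k$ indices remain, and they satisfy $g_j(T)\ge Mk^{-1/3}/16$. The gains never decrease, so the first claim follows.

For the second claim, $g_{(k)}\ge\Delta$ suffices when $(1+\varepsilon)k>N$. Otherwise there are at least $(1+\varepsilon)k-64$ indices with $64\le j+7\le(1+\varepsilon)k$, and each has $(j+7)^{-1/3}\ge(1-\varepsilon/3)k^{-1/3}$. At most $4k^{2/3}/\varepsilon^2$ of them deviate by more than $\varepsilon k^{-1/3}/2$. Once $\varepsilon k\ge64+4k^{2/3}/\varepsilon^2$, at least $k$ indices satisfy $g_j(T)\ge(1-\varepsilon)Mk^{-1/3}$.
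\end{proof}

The two theorems together determine the worst-case order of every gain. They also identify the averages of the gains that are bounded independently of $N$.

\begin{corollary}\label{cor:main}
Fix $\tau>0$, $l>0$ and $0\le d_*<w$. Consider all weighted undirected graphs on $N$ followers with a globally reachable leader, under Assumptions~\ref{as:input} and~\ref{as:tuning} and with $e(0)=0$. Taking suprema over graphs and inputs,
\[
\frac1{16}\Bigl(\frac Nk\Bigr)^{1/3}\le\sup\frac{g_{(k)}}{w-d_*}\le2\Bigl(\frac Nk\Bigr)^{1/3}.
\]
For $p>0$, the supremum of $\frac1N\sum_k g_{(k)}^p$ is bounded in $N$ if and only if $p<3$. For $p=3$ it is of order $\Delta^3\log N$ as $N\to\infty$.
\end{corollary}

\begin{proof}
The first statement combines Theorems~\ref{thm:upper} and~\ref{thm:path}. One path serves all $k$, so the supremum of the $p$th moment lies between $16^{-p}$ and $2^p$ times $\frac{\Delta^p}N\sum_{k=1}^N(N/k)^{p/3}$.
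\end{proof}

\begin{remark}
The overestimation in Theorem~\ref{thm:path} has a different cause from the one treated by \citet{Cong}. There is no initial error, noise or change of topology, and the input is a ramp after one smooth transition. The network alone amplifies the shortfall $w-d_*$ by a factor of order $N^{1/3}$. Choosing $\tau$ and $l$ as functions of $N$ cannot prevent this, because the theorem supplies a graph for every such choice. The weights of that graph are of order $\tau N^{-2/3}j^{4/3}$, so their spread is polynomial in $N$. \hfill$\bullet$
\end{remark}

\subsection{Extension to Unit Weights}

The simulations of \citet{YanFang} use weights in $\{0,1\}$ and $l=\tau_i=1$. Polynomial growth persists under these restrictions. The taper is now produced by the layer sizes.

\begin{theorem}\label{thm:unit}
Let $l=1$ and $\tau>0$. There are constants $c_\tau>0$ and $N_\tau$, depending only on $\tau$, such that the following holds for all $N\ge N_\tau$ and $0\le d_*<w$. There are an undirected graph on $N$ followers, with a globally reachable leader and all $a_{ij},b_i\in\{0,1\}$, and an input satisfying Assumption~\ref{as:input}, for which Assumption~\ref{as:tuning} and $e(0)=0$ imply
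\[
g_{(1)}\ge c_\tau\,\Delta\,N^{1/4}.
\]
\end{theorem}

\begin{proof}
We will choose a large integer $m$, then a small $\theta\in(0,1)$, and finally a large integer $\Lambda\ge m$. The constant $C$, which may change from line to line, and the constants implied by $O(\cdot)$ and $\asymp$ are absolute once $m$ exceeds an absolute threshold.

For $j\ge0$, put $\zeta_j=1+j/\Lambda$ and
\[
n_j=\lceil m\zeta_j^{4/5}\rceil,\qquad
\gamma=\frac{3m^2}{5\Lambda},\qquad
\frac1{r_j}=\gamma\sum_{i\ge j}\frac1{n_in_{i+1}},\qquad
\omega=\frac{3\sqrt{\tau m}}{5\Lambda}.
\]
The series converges, so $r_j$ increases to infinity. Let $K$ be the least index with $R=r_{K+1}\ge\theta\Lambda$, and take $\chi=n_{K+1}$ and $\alpha=R\Delta/2$. By \eqref{eq:c}, $c_j=n_jn_{j+1}$. Hence every link, including those from the leader, has weight one.

Let $\delta_j=m^{-1}\zeta_j^{-4/5}$, which decreases with $j$. Since $1/(\Lambda\zeta_j)\le\delta_j$, each of $n_j$ and $n_{j\pm1}$ equals $m\zeta_j^{4/5}(1+O(\delta_j))$. Comparison with an integral gives $\sum_{i\ge j}\zeta_i^{-8/5}=\frac53\Lambda\zeta_j^{-3/5}(1+O(\delta_j))$. Together with $r_{j+1}-r_j=\gamma r_jr_{j+1}/(n_jn_{j+1})$, this shows that
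\[
r_j=\zeta_j^{3/5}\bigl(1+O(\delta_j)\bigr),\qquad
|r_{j\pm1}-r_j|=\frac{3}{5\Lambda}\zeta_j^{-2/5}\bigl(1+O(\delta_j)\bigr).
\]
As $\tau\gamma/\omega^2=5m\Lambda/3$, we obtain $\mu_j=1+O(\delta_j)$. In terms of the radii,
\begin{equation}\label{eq:asymp}
\begin{gathered}
n_j\asymp mr_j^{4/3},\qquad h_j\asymp\Lambda^{-1}r_j^{-2/3},\qquad
\frac{n_j}{r_j^2}\asymp m\Lambda(r_{j+1}-r_j),\\
\epsilon_j\le C\bigl(m^{-1}r_j^{-4/3}+\Lambda^{-1}\bigr).
\end{gathered}
\end{equation}
For large $m$ and $\Lambda$, we also have $\frac12\le r_1\le2$, $h_j\le\frac14$ and $5\le R\le2\theta\Lambda$.

If $s\ge r_1$, every $j\in J(s)$ has $r_j\ge s/2$, and $\sum_{j\in J(s)}(r_{j+1}-r_j)\le2$. Thus \eqref{eq:eta} and \eqref{eq:asymp} give
\begin{align*}
\eta_1&\le C\sqrt{m\Lambda}\int_{1/2}^R\bigl(m^{-1}s^{-4/3}+\Lambda^{-1}\bigr)ds\le C\sqrt{m\Lambda}\,(m^{-1}+\theta),\\
\eta_2^2&\le C\frac\omega\tau m\Lambda R\le Cm\Lambda\,\theta\sqrt{m/\tau}.
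\end{align*}
By \eqref{eq:asymp}, the layers with $3\le r_j\le4$ contain at least $m\Lambda/C$ followers. By Lemma~\ref{lem:wave}, one of them satisfies
\[
g_i(T)\ge\frac\alpha4-C\alpha\Bigl(m^{-1}+\theta+\theta^{1/2}(m/\tau)^{1/4}\Bigr).
\]
Fix $m$, and then $\theta$ depending on $\tau$, so that the subtracted term is at most $\alpha/8$. Then $g_{(1)}\ge\alpha/8\ge\theta\Lambda\Delta/16$.

It remains to check the input and to count the followers. By \eqref{eq:wave},
\[
\dot u_0-d_*=\dot X_{K+1}+(\chi-1)(\dot X_{K+1}-\dot X_K).
\]
For all $t\ge0$, we have $|\dot X_{K+1}|\le\alpha/R=\Delta/2$ and $|\dot X_{K+1}-\dot X_K|\le Ch_K\alpha/R$. Moreover, $\chi h_K\le CmR^{2/3}/\Lambda\to0$ as $\Lambda\to\infty$. So $|\dot u_0|\le d_*+\Delta=w$ for all large $\Lambda$.

The number of followers is $\sum_{j=1}^Kn_j\le Cm\Lambda R^3\le C_1\Lambda^4$, where $C_1$ depends only on $m$. Given a large $N$, take $\Lambda=\lfloor(N/C_1)^{1/4}\rfloor$. Bring the total to $N$ by adding followers linked only to the leader, which do not affect the others.
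\end{proof}

\begin{remark}
For unit weights and fixed $\tau$, Theorems~\ref{thm:upper} and~\ref{thm:unit} place the worst-case exponent between $1/4$ and $1/3$. We do not determine it. The loss in the construction comes from the linear term: to keep $\eta_2$ small, the wave is slowed down by spreading it over many layers. \hfill$\bullet$
\end{remark}

\section{Illustrative Examples}\label{sec:examples}

We give two small examples in which the comparison trajectory is explicit and $\rho\equiv0$. Both use $u_0=wt$, $d_*=0$ and $e(0)=0$.

First, let every follower be linked only to the leader, with $b_i=l=1$. Put $\omega=\sqrt\tau$ and $\bar u_i=w(t-\omega^{-1}\sin\omega t)$. Then $\bar\sigma_i=w\omega^{-1}\sin\omega t\ge0$ up to $T=\pi/\omega$, and $\bar d_i(T)=2w$. Applying Lemma~\ref{lem:compare} to each follower separately gives
\[
d_i(T)\ge\bigl(2-\tfrac{\sqrt\pi}2\tau^{-1/4}\bigr)w .
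\]
Letting $\tau\to\infty$ with $k=N$ shows that the constant $2$ in \eqref{eq:upper} cannot be replaced by a smaller absolute constant.

Second, take the complete bipartite graph with unit weights on two groups of $25$ and $9$ followers. Link the leader to the larger group with $b_i=1$, and let $l=16$. Put $\omega^2=5\tau/2$. Starting from $\bar u(0)=0$, give the larger and the smaller group the respective rates
\[
\bar d_{\rm a}=\tfrac85w\,(1-\cos^4\omega t),\qquad\bar d_{\rm b}=\tfrac83w\sin^4\omega t .
\]
These profiles were suggested by the perfect-transfer chains of \citet{Christandl}. With $z=\sin^2\omega t$, direct differentiation gives
\begin{align*}
\ddot{\bar d}_{\rm a}&=\tau w(16-80z+64z^2)=\tau\bigl[16(w-\bar d_{\rm a})+9(\bar d_{\rm b}-\bar d_{\rm a})\bigr],\\
\ddot{\bar d}_{\rm b}&=\tau w\bigl(80z-\tfrac{320}3z^2\bigr)=25\tau(\bar d_{\rm a}-\bar d_{\rm b}).
\end{align*}
Thus $\dot\rho=0$, and $\rho(0)=0$. It follows that $\bar\sigma=\dot{\bar d}/\tau\ge0$ up to $T=\pi/(2\omega)$. Also,
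\[
\frac\tau2\int_0^T\|\bar\sigma\|^2dt=\frac{20\pi\omega w^2}{\tau}<100\,w^2\tau^{-1/2}.
\]
By Lemma~\ref{lem:compare}, each of the nine followers reaches a gain of at least $(\frac83-10\tau^{-1/4})w$. For large $\tau$ this exceeds $2w$, the most that a lone follower can reach. Theorem~\ref{thm:upper} bounds the ninth largest gain by $2(34/9)^{1/3}w\approx3.11w$.

\section{Conclusion}\label{sec:conclusion}

Adaptive gains free a distributed input observer from knowing how fast the leader's input changes. This paper measured the resulting overestimation for identically tuned followers with exact initial estimates on fixed, weighted, undirected graphs. In the worst case, the $k$th largest gain increase is of order $(N/k)^{1/3}$ times the initial shortfall. The square-root estimate from the Lyapunov function is therefore not sharp, and no estimate independent of $N$ holds, even with unit weights. Two questions remain open here: the exact exponent for unit weights and a fixed adaptation rate, and the corresponding law for unequal adaptation rates.

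\end{document}
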